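# A short proof of the gradient bound for the quantum sequential scattering model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum sequential scattering model (QSSM) of Jing, Liu, Ren and Wang learns a pure state by matching its reduced states one qubit at a time. Its main theorem says that, if one half of a layer is a unitary 4-design, the cost gradient has mean zero and variance $O(g/r_k)$. Here $r_k$ is a Schmidt rank of the target and $g$ is polynomial in the corresponding purity. The original proof rests on a computer evaluation of fourth Haar moments. We prove the theorem by hand from a Schmidt decomposition, the Cauchy–Schwarz inequality and Schur's lemma. The proof treats all layers at once, gives an explicit constant in every dimension, and needs only a 2-design.

## I. Introduction

Preparing an unknown state from copies of it is a basic task of quantum machine learning, and parameterized circuits are a natural tool for it. Deep random circuits, however, have exponentially small gradients, a phenomenon known as a barren plateau [2]. Local costs [3] and layerwise training [4] are two of the proposed remedies.

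The QSSM [1] trains a staircase of layers, each of which has to reproduce one more qubit of the target. Its trainability theorem [1, Proposition 2] bounds the gradient variance in terms of a Schmidt rank rather than the number of qubits. The cost is quadratic in the state, so the squared gradient has degree four in a layer and degree four in its adjoint. The proof in [1] handles the last layer by a long second-moment calculation. For the other layers it passes the fourth-moment integral to the symbolic package RTNI [5] and keeps the leading term in large dimension. We know of no other proof.

This work shows that the integral need not be evaluated. The gradient is an inner product of the current error with the derivative of the output state. The error is bounded by the purity for every value of the parameters. The derivative is linear in the state, so second moments control it.

The ingredients have precedents. Second-moment bounds with a design on one side of a gate go back to [2, 3]. Transferring gradient bounds to nonlinear losses by the chain rule appears in [6, 7]. Exact preparation by a staircase circuit is due to Schön et al. [8]. In related work, Mansuroglu and Schuch [9] use Weingarten calculus to find the gradient variance of a Rényi entropy on random matrix product states. Our contribution is to write the QSSM cost in a form where the elementary tools give both the rank factor and the purity factor.

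Section II fixes the setting and Section III states the results. Section IV computes the cost and its gradient, and Section V concludes. The proofs are completed in the Supplementary Material.

## II. Preliminaries

### A. States and designs

We write $\|\cdot\|_s$ for the Schatten norms and $X,Y,Z$ for the Pauli matrices. A random unitary $V$ is a *$t$-design* if every polynomial of degree at most $t$ in the entries of $V$, and at most $t$ in their conjugates, has the same mean as under Haar measure. In particular, a 4-design is a 2-design.

The target is a pure state $\rho=|\phi\rangle\langle\phi|$ of qubits $q_1,\dots,q_n$. Its reduced state on $q_1,\dots,q_k$ is $\rho_k$, with rank $r_k$, and $\rho_0=1$.

We use two standard facts. First, let $\rho_{k-1}=\sum_i\lambda_i|a_i\rangle\langle a_i|$ be a spectral decomposition with all $\lambda_i>0$. Every purification $|\psi\rangle$ of $\rho_{k-1}$ has the Schmidt form
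$$|\psi\rangle=\sum_i\sqrt{\lambda_i}\,|a_i\rangle|e_i\rangle ,\tag{1}$$
where the vectors $|e_i\rangle=\lambda_i^{-1/2}(\langle a_i|\otimes I)|\psi\rangle$ are orthonormal.

Second, $\rho_{k-1}\otimes I/2$ is the average of $P\rho_kP$ over $P\in\{I,X,Y,Z\}$ acting on $q_k$. The triangle inequality for $\|\cdot\|_s$ therefore gives
$$\operatorname{Tr}\rho_{k-1}^s\le 2^{s-1}\operatorname{Tr}\rho_k^s\qquad(s\ge1).\tag{2}$$

### B. Sequential state learning

The model starts from $|\psi_0\rangle=|0\rangle^{\otimes n}$ and sets $|\psi_k\rangle=U_k|\psi_{k-1}\rangle$. The *scattering layer* $U_k$ has width $w_k$ and acts on the window $q_k,\dots,q_{m_k}$, where $m_k=k+w_k-1\le n$.

The endpoints $m_k$ are nondecreasing, so the qubits beyond the current window are still in the state $|0\rangle$. This is the case in Algorithm 1 of [1], where $m_k=\min\{2k,\,n,\,k+w_{\max}-1\}$.

Let $\sigma_k$ be the reduced state of $|\psi_k\rangle$ on $q_1,\dots,q_k$. Step $k$ minimizes
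$$C_k=\|\sigma_k-\rho_k\|_2^2 .$$
To differentiate with respect to one parameter $\theta$, write
$$U_k=U_+e^{-i\theta H}U_- .$$
The halves $U_\pm$ are initialized independently of each other and of $\theta$. The generator $H$ is Hermitian with $\|H\|_\infty\le1$, which covers the Pauli generators of [1]. For a general $H$, multiply the variance bounds below by $\|H\|_\infty^2$.

## III. Main Results

We give **(1)** the exact width condition under which the model reaches its target, **(2)** a short proof of the trainability theorem under a weaker hypothesis, and **(3)** a sharper spectral factor under the original hypothesis. Item (2) is the main result, and its proof does not use (3).

### A. Exact reconstruction

The following is a precise form of [1, Proposition 1]. The argument is the usual one [1, 8], and we include it because it supplies the widths used below.

**Proposition 1 (Effectiveness).** *There are unitaries $U_1,\dots,U_n$ on the given windows with $\sigma_n=\rho$ if and only if $w_k\ge1+\lceil\log_2r_k\rceil$ for all $k$. Any such layers satisfy $\sigma_k=\rho_k$ for all $k$.*

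The smallest widths allowed here form a valid schedule, because $r_{k-1}\le2r_k$ and $r_k\le2^{n-k}$.

### B. Gradient statistics

As in [1], step $k$ is analyzed after the earlier steps have succeeded, meaning that $\sigma_{k-1}=\rho_{k-1}$.

**Proposition 2 (Trainability).** *Let $1\le k\le n$ and $\sigma_{k-1}=\rho_{k-1}$. Suppose that at least one of $U_+,U_-$ is a 2-design on the window. Then*
$$\mathbb E[\partial_\theta C_k]=0,\qquad \operatorname{Var}[\partial_\theta C_k]\le\frac{384\operatorname{Tr}\rho_k^2}{2^{w_k}} .$$
*In particular, for all widths allowed by Proposition 1,*
$$\operatorname{Var}[\partial_\theta C_k]\le\frac{192\operatorname{Tr}\rho_k^2}{r_k}.$$

This proves [1, Proposition 2] with $g(\rho_k)=\operatorname{Tr}\rho_k^2$. The distribution of the other half of the layer is arbitrary.

The statement in [1] asks only that $g$ be polynomial in the purity. The particular $g$ produced by the computer calculation there is quartic in the target. A factor of that order can also be obtained without evaluating fourth moments.

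**Proposition 3 (Quartic factor).** *If, in Proposition 2, one of $U_\pm$ is a 4-design, then*
$$\operatorname{Var}[\partial_\theta C_k]\le\frac{2592\operatorname{Tr}\rho_{k-1}^4}{2^{w_k}} .$$
*For all widths allowed by Proposition 1, this is $O(\operatorname{Tr}\rho_k^4/r_k)$, and hence $O((\operatorname{Tr}\rho_k^2)^2/r_k)$.*

## IV. Sequential scattering in the Schmidt basis

Fix $k$, and abbreviate $C=C_k$, $U=U_k$ and $d=2^{w_k}\ge2$. A dot denotes $\partial_\theta$. Unless stated otherwise, $P$ runs over $X,Y,Z$ acting on $q_k$.

### A. Evaluating the cost

The input and the target both purify $\rho_{k-1}$. By (1), omitting the unused qubits of the input,
$$|\psi_{k-1}\rangle=\sum_i\sqrt{\lambda_i}\,|a_i\rangle|e_i\rangle,\qquad |\phi\rangle=\sum_i\sqrt{\lambda_i}\,|a_i\rangle|f_i\rangle,$$
where the $|e_i\rangle$ lie in the window. Define
$$Q_P=U^\dagger PU,\qquad D^P_{ij}=\langle e_i|Q_P|e_j\rangle-\langle f_i|P|f_j\rangle .$$
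The matrix $D^P$ is a difference of two Hermitian contractions, so $\|D^P\|_\infty\le2$.

Expand the error in the Pauli basis of $q_k$:
$$\sigma_k-\rho_k=\frac12\sum_P\sum_{i,j}\sqrt{\lambda_i\lambda_j}\,D^P_{ij}\,|a_j\rangle\langle a_i|\otimes P .$$
There is no identity component, since both states reduce to $\rho_{k-1}$. The terms are orthogonal, so
$$C=\frac12\sum_P\sum_{i,j}\lambda_i\lambda_j|D^P_{ij}|^2 .\tag{3}$$

For a Hermitian matrix $S$ and real numbers $x_i$, the inequality $2x_ix_j\le x_i^2+x_j^2$ gives
$$\sum_{i,j}x_ix_j|S_{ij}|^2\le\sum_ix_i^2\sum_j|S_{ij}|^2\le\|S\|_\infty^2\sum_ix_i^2 .\tag{4}$$
Applying (4) to (3) and then using (2), we find that for every $U$,
$$2C\le12\operatorname{Tr}\rho_{k-1}^2\le24\operatorname{Tr}\rho_k^2 .\tag{5}$$

### B. Evaluating the gradient

Differentiating (3) gives
$$\dot C=\sum_P\sum_{i,j}\lambda_i\lambda_j\,\overline{D^P_{ij}}\,\dot D^P_{ij},\qquad \dot D^P_{ij}=\langle e_i|\dot Q_P|e_j\rangle .\tag{6}$$
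The sum is real because $D^P$ and $\dot D^P$ are Hermitian. We will use two expressions for $\dot Q_P$:
$$\dot Q_P=U_-^\dagger K_PU_-=i[H',Q_P],\tag{7}$$
where
$$K_P=i\big[H,\;e^{i\theta H}U_+^\dagger PU_+e^{-i\theta H}\big],\qquad H'=U_-^\dagger HU_- .$$
The operator $K_P$ is traceless, does not involve $U_-$, and satisfies $\|K_P\|_\infty\le2$. The operator $H'$ does not involve $U_+$.

## V. Conclusion and Discussion

The trainability theorem of the QSSM follows from the identity (3) and one second-moment bound. The purity factor comes from the size of the error, and the rank factor comes from the size of a matrix element of $\dot Q_P$. The last layer needs no separate treatment.

Like the theorem of [1], our results bound the variance from above. Excluding barren plateaus requires a lower bound as well. One is given for the last layer in [1], and we make no such claim for the other layers. Finding lower bounds from (3), and tracking the effect of errors in earlier steps, are natural next questions.

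---

# Supplementary Material

## Appendix A: Effectiveness

**Proof of Proposition 1.** Suppose that $\sigma_n=\rho$. Layers after the $k$-th do not act on $q_1,\dots,q_k$, so $\sigma_k=\rho_k$. The state $|\psi_k\rangle$ purifies $\rho_k$ with $w_k-1$ further qubits, so $r_k\le2^{w_k-1}$.

Conversely, suppose that $r_k\le 2^{w_k-1}$ for all $k$, and assume inductively that $\sigma_{k-1}=\rho_{k-1}$. Choose a purification $|\chi\rangle$ of $\rho_k$ on $q_1,\dots,q_{m_k}$. Both $|\psi_{k-1}\rangle$ and $|\chi\rangle$ purify $\rho_{k-1}$, so both have the form (1), with two orthonormal families in the window. A unitary $U_k$ that maps the first family to the second gives $\sigma_k=\rho_k$. ∎

## Appendix B: Trainability

The only Haar average we need is the following standard one.

**Lemma S1.** *Let $V$ be a 2-design on $\mathbb C^d$. For any traceless matrix $K$ and any matrix $M$,*
$$\mathbb E\,\big|\operatorname{Tr}[V^\dagger KVM]\big|^2\le\frac{\|K\|_2^2\,\|M\|_2^2}{d^2-1}.$$

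*Proof.* We may take $V$ to be Haar distributed. View $v=V^\dagger KV$ as a vector in the $(d^2-1)$-dimensional Hilbert space of traceless matrices. The operator $\Gamma=\mathbb E\,|v\rangle\langle v|$ commutes with unitary conjugation, which acts irreducibly on this space. By Schur's lemma $\Gamma$ is a scalar. Its trace is $\|K\|_2^2$, so the scalar is $\|K\|_2^2/(d^2-1)$. The left side of the claim equals $\langle N|\Gamma|N\rangle$, where $N$ is the traceless part of $M^\dagger$, and $\|N\|_2\le\|M\|_2$. ∎

**Proof of Proposition 2.** Let $V$ be the half of the layer that is a 2-design. Condition on the other half and on $\theta$.

*Mean.* The cost has degree at most two in $V$ and at most two in $\overline V$, so its mean is a Haar average. Haar measure absorbs the adjacent factor $e^{-i\theta H}$. Hence $\mathbb E\,C$ does not depend on $\theta$, and $\mathbb E\,\dot C=0$.

*One matrix element.* Put $M=|e_j\rangle\langle e_i|$, so that $\|M\|_2=1$. We use the two forms in (7).

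- If $V=U_-$, then $\dot D^P_{ij}=\operatorname{Tr}[V^\dagger K_PVM]$, with $\|K_P\|_2\le2\sqrt d$.
- If $V=U_+$, then $\dot D^P_{ij}=\operatorname{Tr}\big[Q_P\,i[M,H']\big]=\operatorname{Tr}[V^\dagger PVM']$. Here $M'$ is the conjugate of $i[M,H']$ by $e^{-i\theta H}U_-$, so $\|M'\|_2\le2$, while $\|P\|_2=\sqrt d$.

In both cases Lemma S1 gives
$$\mathbb E\,|\dot D^P_{ij}|^2\le\frac{4d}{d^2-1}\le\frac{16}{3d}.\tag{B1}$$

*Variance.* Apply Cauchy–Schwarz to (6), and use (3) and (5):
$$\dot C^2\le2C\sum_P\sum_{i,j}\lambda_i\lambda_j|\dot D^P_{ij}|^2\le24\operatorname{Tr}\rho_k^2\sum_P\sum_{i,j}\lambda_i\lambda_j|\dot D^P_{ij}|^2 .$$
The weights $\lambda_i\lambda_j$ sum to one and there are three choices of $P$. By (B1),
$$\mathbb E\,\dot C^2\le24\operatorname{Tr}\rho_k^2\cdot3\cdot\frac{16}{3d}=\frac{384\operatorname{Tr}\rho_k^2}{d}.$$
The zero mean and this bound are preserved on averaging over the conditioned variables. For the widths of Proposition 1 we have $d\ge2r_k$, which gives the last assertion. ∎

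The proof of the main theorem is now complete.

## Appendix C: The quartic factor

For Proposition 3 we bound how fast $\dot C$ varies with $V$ and apply the Poincaré inequality on $SU(d)$. Concentration of Lipschitz functions is a familiar tool for barren plateaus [2, 10]. The inequality is classical, and we include its usual curvature proof (see [11]).

For a traceless Hermitian matrix $T$, put $L_Tf(V)=\frac{d}{dt}f(Ve^{itT})\big|_{t=0}$. Let $(T_a)$ be a Hilbert–Schmidt orthonormal basis of such matrices, and write $L_a=L_{T_a}$.

**Lemma S2.** *Let $f$ be a real-valued polynomial in the entries of $V$ and $\overline V$. For Haar-random $V\in SU(d)$,*
$$\operatorname{Var}f\le\frac2d\,\mathbb E\sum_a(L_af)^2 .$$

*Proof.* Polynomials of bounded degree form a finite-dimensional subspace of $L^2$, on which each $L_a$ acts antisymmetrically. The Casimir operator $\Delta=-\sum_aL_a^2$ commutes with every $L_b$. It satisfies $\langle h,\Delta h\rangle=\sum_a\|L_ah\|^2$, so its kernel consists of the constants. It suffices to show that each nonzero eigenvalue $\nu$ is at least $d/2$.

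Let $\Delta h=\nu h$, and put $G=\sum_c(L_ch)T_c$. We have $[L_a,L_b]=L_{i[T_a,T_b]}$. Together with the completeness relation $\sum_aT_aNT_a=\operatorname{Tr}[N]\,I-N/d$, this gives, at every point,
$$\sum_{a,b}([L_a,L_b]h)^2=\sum_a\|[G,T_a]\|_2^2=2d\,\|G\|_2^2 .$$
Since $\mathbb E\|G\|_2^2=\nu\|h\|^2$, it follows that
$$\nu^2\|h\|^2=\sum_{a,b}\|L_aL_bh\|^2\ge\frac14\sum_{a,b}\|[L_a,L_b]h\|^2=\frac d2\,\nu\|h\|^2 .\qquad∎$$

**Proof of Proposition 3.** Let $V$ be the 4-design, and condition as in Appendix B, so that $\mathbb E\,\dot C=0$. The function $\dot C^2$ has degree at most four in each of $V$ and $\overline V$, and it does not depend on the global phase of $V$. We may therefore take $V$ to be Haar distributed on $SU(d)$.

Put $\Lambda=\operatorname{diag}(\lambda_i)$ and $\kappa=(\operatorname{Tr}\rho_{k-1}^4)^{1/2}$. Equation (6) reads
$$\dot C=\sum_P\operatorname{Tr}[\Lambda D^P\Lambda\dot D^P].$$
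Both $D^P$ and $\dot D^P$ are Hermitian with operator norm at most $2$. So (4), with $x_i=\lambda_i^2$, gives
$$\|\Lambda D^P\Lambda\|_2\le2\kappa,\qquad\|\Lambda\dot D^P\Lambda\|_2\le2\kappa .$$

Let $\|T\|_2=1$. For either choice of $V$, the matrix $L_TQ_P$ is unitarily conjugate to the commutator of $iT$ with a unitary, so $\|L_TQ_P\|_2\le2$. By (7), $L_T\dot Q_P$ equals $i[\dot Q_P,T]$ if $V=U_-$, and $i[H',L_TQ_P]$ if $V=U_+$. Hence $\|L_T\dot Q_P\|_2\le4$.

The same bounds hold for the compressions $L_TD^P$ and $L_T\dot D^P$. The product rule and Cauchy–Schwarz now give
$$|L_T\dot C|\le3\,(2\cdot2\kappa+2\kappa\cdot4)=36\kappa .$$
This holds for every unit $T$, so $\sum_a(L_a\dot C)^2\le(36\kappa)^2$. Lemma S2 yields $\mathbb E\,\dot C^2\le2592\,\kappa^2/d$.

The remaining assertions follow from (2) with $s=4$, from $d\ge2r_k$, and from $\operatorname{Tr}\rho_k^4\le(\operatorname{Tr}\rho_k^2)^2$. ∎

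**Remark.** In our notation, the four-copy contraction that defines $g$ in Appendix C of [1] is
$$\frac12\sum_{P\in\{I,X,Y,Z\}}\|\Lambda F^P\Lambda\|_2^2,\qquad F^P_{ij}=\langle f_i|P|f_j\rangle .$$
The term $P=I$ alone equals $\frac12\operatorname{Tr}\rho_{k-1}^4$. Proposition 3 therefore also gives the bound $O(g/r_k)$ for that particular $g$.
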